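# Universal Consistency in the Query/Hit Model: Bounded Queries Learn Every Ergodic Source, Growing Queries Can Learn Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Query/Hit (Q/H) model, a learner sees a stream only through the waiting times of patterns that he chooses. We determine when he can identify an arbitrary stationary ergodic source of full support. For a nondecreasing sequence of query lengths, this is possible if and only if the lengths are bounded. With bounded lengths, random queries recover the entire law almost surely, however long its memory. If the lengths tend to infinity, however slowly, there are two stationary codings of an IID process, one with 99% zeros and one with 99% ones, that no adaptive strategy distinguishes consistently, even when both laws are known. The proof constructs a stationary mask that overwrites an ε fraction of the stream. If the first query is long enough, then with probability 1−ε the whole infinite sequence of hit times is unaffected by the remaining symbols. The mask also shows that, with unrestricted lengths, the optimal error can decay arbitrarily slowly in the number of queries.

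## I. Introduction

An observer of a stationary ergodic source can learn its law by counting blocks. Since the memory of the source is unknown, universal procedures let the block length grow slowly with the sample size [12].

Shariatnasab, Rini, Shirani and Iyengar [1] introduced a model in which the stream is not observed directly. Bob sends a pattern to Alice, who holds the stream, and she reports when it next occurs. The model is posed for ergodic sources. Its analysis in [1] requires Markov sources whose order is at most the query length, and general ergodic sources are handled by an algorithm that is evaluated empirically. This leaves open whether hit times can identify a general ergodic source, and how the queries should be chosen.

Both the Markov assumption and the usual practice suggest letting the query length grow. We prove that growth is unnecessary, and that any prescribed growth destroys consistency. The reason is that a query also selects the place where Bob looks next. A source can keep him forever in a small and unrepresentative part of the stream.

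*Relevant Works.* Waiting times have been studied since Wyner and Ziv [2]. Under mixing or decoupling conditions they reflect the probability of the pattern [3]–[6]. Shields [7] constructed a stationary coding of an IID process for which they are far too long. Downarowicz, Lacroix and Léandri [8], [9] showed that long blocks can cluster strongly. These results concern a pattern chosen in advance, and do not bound what an adaptive sequence of queries can learn. Controlled sensing with Markov observations is treated in [14]. Ryabko's impossibility theorem [11] concerns two unknown processes, whereas in our lower bound both laws are known.

We borrow three ideas. Making long words cluster by a sparse modification of the source goes back to [7]–[9]. Guan et al. [10] insert superstrings to defeat pattern matching at a fixed length. Reading a sequence during rare straight runs of a walk is familiar from scenery problems [13].

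*Contributions.*

- Theorem 1 shows that random queries of bounded length estimate every ergodic source consistently.
- Theorem 2, the main result, constructs a sparse mask that hides the stream from infinitely many adaptive queries of growing length.
- Corollary 2 combines them into an exact criterion for nondecreasing lengths.
- Theorem 3 shows that no rate of convergence in the number of queries is possible, even with unlimited pattern length and waiting time.

*Notation.* The alphabet $\mathcal Z$ is finite and contains $0$ and $1$. We write $z_s^t=(z_s,\dots,z_t)$, and $|w|$ for the length of a word $w$. A *factor* is a contiguous subword. Powers of a word denote repetition, so $v^\infty=vv\cdots$. For a stationary law $P$, we put $P(w)=P(Z_1^{|w|}=w)$. Intervals consist of integers.

## II. Problem Formulation

### A. The Q/H Setup

Alice holds a stationary ergodic process $\mathbf Z$. Bob sends words $\mathbf Q_1,\mathbf Q_2,\dots$ and receives
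$$T_i=\min\{t>T_{i-1}: Z_t^{t+|\mathbf Q_i|-1}=\mathbf Q_i\},\qquad T_0=0 .$$
A *strategy* chooses $\mathbf Q_i$ from the earlier answers and private randomness. It is *static* if it ignores the answers.

A source has *full support* if every word has positive probability, so that every query is answered. A *B-process* is a stationary coding of an IID process. B-processes are mixing, and hence ergodic.

### B. Consistency

For hypotheses $P_1,P_2$, let $\alpha_k,\beta_k$ be the two error probabilities of a decision made after $k$ queries. A strategy is *consistent* for the pair if some decision rules give $\alpha_k+\beta_k\to0$. We also define
$$E_k(P_1,P_2)=\inf(\alpha_k+\beta_k),$$
where the infimum is over all strategies and decision rules, with no limit on query lengths.

### C. IID Binary Example

Let $P_1$ be Bernoulli$(1/2)$ and $P_2$ be Bernoulli$(\theta)$ with $\theta<1/2$. Bob sends $1^m$ and accepts $P_1$ if $T_1\le s2^{m+1}$. Markov's inequality gives $\alpha_1\le1/s$, and the union bound gives $\beta_1\le2s(2\theta)^m$. Hence $E_1=0$. For these sources, one long query does what no fixed number of short queries can do.

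## III. Theoretical Analysis

The *Random Choice* strategy for lengths $(m_i)$ draws each $\mathbf Q_i$ independently and uniformly from the words of length $m_i$ that have positive probability. For full-support sources it requires no knowledge of the source. With constant lengths, it is the baseline query rule of [1].

**Theorem 1.** *Let $(m_i)$ be bounded, and let Bob use Random Choice. For every stationary ergodic $P$, the estimates of Algorithm 1 satisfy $\widehat P_k(u)\to P(u)$ almost surely, for all words $u$ of all lengths.*

Exponential error decay also survives when the memory exceeds the query length.

**Corollary 1.** *Let $P_1\ne P_2$ be stationary ergodic with full support, and let $P_2$ be Markov of any finite order. For every fixed query length, Random Choice admits tests that stop by time $O(k)$ and have $\alpha_k\to0$ and $\beta_k\le e^{-\Omega(k)}$.*

Both statements are proved in Appendix A.

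A *mask* is a stationary process $\mathbf M$ over $\mathcal Z\cup\{*\}$, independent of Bob's randomness. A *completion* is any sequence over $\mathcal Z$ that agrees with $\mathbf M$ wherever $M_t\ne *$. We say that Bob is *blind* if all completions produce the same sequence of hit times.

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ there are $m_0$ and $\gamma>0$, depending only on $\epsilon$ and $|\mathcal Z|$, with the following property. For every function $g$ with $g(i)\to\infty$, there is a B-process mask with $\Pr(M_0\ne*)\le\epsilon$, in which every word over $\mathcal Z$ has positive probability, such that for every strategy with $|\mathbf Q_i|\ge g(i)$ for all $i$:*

*(a) Bob is blind with probability at least $\gamma$;*

*(b) if also $|\mathbf Q_1|\ge m_0$, he is blind with probability at least $1-\epsilon$.*

The strategy may depend on the law of the mask, and it asks infinitely many queries. The proof is in Appendices B and C.

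Let $P_1^{\mathbf M}$ and $P_2^{\mathbf M}$ be the sources obtained by replacing every $*$ by $0$ and by $1$, respectively. They are B-processes of full support. Coupling them through the mask shows that $\alpha_k+\beta_k$ is at least the probability that Bob is blind. This gives the following criterion.

**Corollary 2.** *Let $m_1\le m_2\le\cdots$ be the query lengths.*

1. *If they are bounded, one static strategy is consistent for all pairs of distinct full-support ergodic sources.*
2. *If they are unbounded, there are full-support B-processes with $P_1(0)\ge1-\epsilon$ and $P_2(1)\ge1-\epsilon$ for which every strategy with these lengths has $\alpha_k+\beta_k\ge\gamma$ for all $k$. If $m_1\ge m_0$, then $\alpha_k+\beta_k\ge1-\epsilon$ for all $k$.*

**Remark 1.** The mask must depend on $g$. For a fixed full-support pair, Theorem 1 lets Bob keep length $m$ until his error is below $1/m$, and only then increase it.

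**Remark 2.** Part (b) is also a privacy guarantee. At expected Hamming distortion $\epsilon$, any two data streams give transcripts within total variation distance $\epsilon$.

With unrestricted lengths, $E_k\to0$ for every pair of distinct full-support ergodic sources, by Theorem 1. Nothing more can be said in general.

**Theorem 3.** *For every sequence $\delta_k\to0$, the mask of Theorem 2 can be chosen so that $E_k(P_1^{\mathbf M},P_2^{\mathbf M})\ge\delta_k$ for all sufficiently large $k$.*

**Remark 3.** Sources with exponential waiting times lie at the opposite extreme. Suppose that for $P_1$-almost every $x$, the hit time of $x_1^m$ under $P_1$, multiplied by $P_1(x_1^m)$, converges in law to a unit exponential. This holds for nonconstant strongly mixing sources with an algebraic mixing rate [5], [6]. Then $E_1(P_1,P_2)=0$ for every ergodic $P_2\ne P_1$.

To see this, send $x_1^m$ and accept $P_1$ if $T_1\le s/P_1(x_1^m)$. Then $\alpha_1\to e^{-s}$. Also $\beta_1\le sP_2(x_1^m)/P_1(x_1^m)$, which tends to zero for $P_1$-almost every $x$ because the two laws are mutually singular.

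## IV. Q/H Estimation and Masking Algorithms

### A. Estimation with Bounded Lengths

If $L$ successive queries each have waiting time one, their first symbols spell out $L$ consecutive symbols of the stream. Under Random Choice, the probability of such a run does not depend on those symbols.

Let $q_i$ be the number of possible values of $\mathbf Q_i$. Let $\phi_u(x)$ be the number of occurrences of $u$ in $x$, divided by $|x|$.

> **Algorithm 1 (estimate after $k\ge3$ queries).**
> 1. Set $L=\lceil\log\log k\rceil$.
> 2. For $0\le i<k-L$, let $X_i$ be the word formed by the first symbols of $\mathbf Q_{i+1},\dots,\mathbf Q_{i+L}$, and set
> $$\xi_i=q_{i+1}\cdots q_{i+L}\,\mathbb 1\{T_{i+L}=T_i+L\}\,\phi_u(X_i).$$
> 3. Return $\widehat P_k(u)=\frac1{k-L}\sum_i\xi_i$.

### B. The Mask

The mask has levels $j=0,1,\dots$. Fix an integer $G_0\ge\max(100,2/\epsilon)$, and put $n_0=G_0$ and $k_0=0$. The other parameters are defined recursively in Table I.

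| Parameter | Definition | Role |
|---|---|---|
| $G_j$ | $100^jG_0$ | range of the guard length |
| $r_j,\ n_j$ $(j\ge1)$ | $7p_{j-1},\ 70p_{j-1}$ | word lengths |
| $D_j$ | $\lvert\mathcal Z\rvert^{n_j}$ | period |
| $k_j$ $(j\ge1)$ | any integer $>k_{j-1}$ with $g(i)\ge2D_j$ for all $i>k_j$ | number of possibly short queries |
| $\Lambda_j$ | $4\cdot3^{k_j}G_j$ | minimum number of periods |
| $\ell_j$ | $3\Lambda_jD_j$ | bound on the stamp length |
| $p_j$ | $G_j\ell_j$ | minimum block length |

*Table I: Parameters of the mask.*

Since $\ell_j\ge2^{100}$, we have $p_{j-1}\ge10G_{j+1}$.

Let $v_j$ be one period of a de Bruijn sequence of order $n_j$, beginning with $0^{n_j}$. Every word of length $n_j$ occurs exactly once per period of $v_j^\infty$. Thus any $n_j$ consecutive symbols of $v_j^\infty$ determine the next one, and $0^{n_j+1}$ is not a factor.

> **Algorithm 2 (the mask).**
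> 1. Partition $\mathbb Z$ into nested intervals, the *level-$j$ blocks*, with lengths in $[p_j,3p_j]$.
> 2. For each level-$(j+2)$ block, draw independently and uniformly
> $$\lambda_j\in[\Lambda_jD_j,2\Lambda_jD_j),\qquad a_j\in[1,G_j],\qquad y_j\in\{0,1\}^{G_j}.$$
> 3. Let $C_j$ be the first $\lambda_j$ symbols of $v_j^\infty$. Let $b_j$ be the least element of $\{0,1\}$ that differs from the next symbol of $v_j^\infty$. At the start of every level-$j$ block inside that level-$(j+2)$ block, write the *stamp*
> $$y_j\;0^{G_j+1-a_j}\;\underbrace{1^{a_j}\;\overbrace{0\,C_j}^{\text{core}}\;b_j\;1^{a_j}}_{\text{body}}\;0 .$$
> 4. Where stamps overlap, the highest level prevails. All other positions receive $*$.

For Step 1, attach IID uniform labels to the left endpoints of the level-$(j-1)$ blocks, or to all integers if $j=0$. Keep a point if no kept point of smaller label lies at distance less than $p_j$. This rule is well defined almost surely: a decreasing chain of $t$ steps from a given point has probability at most $(2p_j)^t/t!$. The kept set is a maximal $p_j$-separated subset, so its gaps lie in $[p_j,3p_j]$.

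Step 2 uses separate IID labels at the left endpoints. Level $j$ covers a given position with probability at most $1/G_j$. By Borel–Cantelli, Step 4 is well defined. Hence $\mathbf M$ is a B-process with $\Pr(M_0\ne*)\le2/G_0\le\epsilon$.

Each part of a stamp has one purpose.

- The core contains every short word. It keeps Bob inside until his queries have become long.
- The random length $\lambda_j$ hides the end of the core during that time.
- The *guards* $1^{a_j}$ make him guess $a_j$ before a query can reach outside the body.
- The word $y_j$ prevents much longer queries from matching between the stamps of level $j+1$.

A wrong guess carries Bob to a higher level, where the secrets are new. He therefore gets essentially one attempt per level, however many queries he asks.

## V. Conclusion

For nondecreasing query lengths, Q/H learning of all full-support ergodic sources is possible exactly when the lengths are bounded. Long queries can settle a test between rapidly mixing sources in one step, but for general ergodic sources they can prevent learning altogether. Unbounded schedules that return to short lengths infinitely often remain open. Our value of $m_0$ is very large, and the least value that gives the privacy guarantee of Remark 2 is also unknown.

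## Appendix A: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $m=\max_i m_i$. Call $t$ *rich* if every length-$m$ word of positive probability starts somewhere in $(t,t+H]$. By ergodicity, we can choose $H$ so that rich times have density at least $1/2$ almost surely.

If $t$ is rich and $T_i\le t<T_{i+1}$, then $T_{i+1}\le t+H$. So at most $Hk$ times in $[0,T_k)$ are rich, and
$$\limsup_k T_k/k\le2H. \tag{1}$$

Fix a typical realization $z$. Given $\mathbf Q_1,\dots,\mathbf Q_i$, exactly one choice of the next $L$ queries gives $T_{i+L}=T_i+L$. Therefore
$$\mathbb E[\xi_i\mid \mathbf Q_1,\dots,\mathbf Q_i]=\phi_u(z_{T_i+1}^{T_i+L})=:\mu_i .$$
Along each residue class of $i$ modulo $L$, the variables $\xi_i-\mu_i$ are martingale differences bounded by $|\mathcal Z|^{mL}=k^{o(1)}$. By Azuma's inequality, each of these $L$ sums exceeds $k^{2/3}$ in absolute value with probability at most $2\exp(-k^{1/3-o(1)})$. By Borel–Cantelli, $\sum_i(\xi_i-\mu_i)=o(k)$ almost surely.

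Put $\psi_J(z)=\sup_{L'\ge J}|\phi_u(z_1^{L'})-P(u)|$, and let $\sigma$ be the shift. Once $L\ge J$,
$$\sum_{i<k-L}|\mu_i-P(u)|\le\sum_{0\le t<T_k}\psi_J(\sigma^tz).$$
The ergodic theorem and (1) now give
$$\limsup_k|\widehat P_k(u)-P(u)|\le2H\,\mathbb E\psi_J .$$
The right side tends to zero as $J\to\infty$, by the ergodic theorem and bounded convergence. ∎

*Proof of Corollary 1.* Take $H$ as above for $P_1$, and choose $u$ with $P_1(u)\ne P_2(u)$. For a block of length $L$, let $\chi$ indicate that $\phi_u$ is closer to $P_1(u)$ than to $P_2(u)$. Fix $L$ so that $P_1(\chi=0)$ and $P_2(\chi=1)$ are at most $1/(12H)$.

Let $S_k$ be the output of Algorithm 1 with this $L$ and with $\chi$ in place of $\phi_u$. Accept $P_1$ if $T_k\le3Hk$ and $S_k\ge1/2$.

Under $P_1$, the preceding proof gives (1) and $\liminf S_k\ge5/6$, so $\alpha_k\to0$. Under $P_2$, acceptance requires one of two events:

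- The martingale terms sum to more than $(k-L)/8$.
- At least $3(k-L)/8$ of the first $3Hk$ positions start a block with $\chi=1$, although the expected number is at most $k/4$.

The first is exponentially unlikely by Azuma's inequality. The second is exponentially unlikely by the large deviation bound for irreducible finite Markov chains. ∎

## Appendix B: One Level of the Mask

Let $A_j$ be the level-$j$ block containing the origin, and let $A_j'$ be the next one. Let $c_j$ be the first position of the core in $A_j'$. This position depends only on the blocks. From now on, $(\lambda_j,a_j,y_j)$ denotes the triple drawn for $A_{j+2}$.

For $s\ge1$, let $\mathcal G_s$ be the following event: for every $i>s$, the origin is at distance more than $6p_{i-1}$ from the first $\ell_i$ positions of every level-$i$ block. By stationarity,
$$\Pr(\mathcal G_s^c)\le\sum_{i>s}\frac{\ell_i+12p_{i-1}}{p_i}\le\sum_{i>s}\frac2{G_i}=\frac{2}{99G_s}. \tag{2}$$

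Fix blocks satisfying $\mathcal G_s$. Divide the positive integers into the consecutive *ranges*
$$R_s=(0,\,c_{s+1}-r_s],\qquad R_j=(c_j-r_{j-1},\,c_{j+1}-r_j]\quad(j>s).$$

For every $j\ge s$, the set $A_j\cup A_j'$ meets no stamp of higher level and lies in $A_{j+1}$. Thus, in $(0,c_{j+1})$, the levels above $j$ write only the first $2G_{j+1}+1$ symbols of $A_{j+1}'$. The level-$j$ stamps from $A_j$ to the end of $A_{j+1}$ are intact and identical.

Fix $j\ge s$ and omit the index $j$. *Bodies* will mean the bodies of these level-$j$ stamps. *Cores* will mean their cores, together with the level-$(j+1)$ core at $c_{j+1}$. The *key* is the common level-$(j-1)$ stamp of $A_{j+1}$. It is longer than $G+1$, and its second-to-last symbol is $1$.

Every completion $z$ has the following property.

**(P)** *An interval of $r$ positions in $(0,c_{j+1})$ that avoids the cores contains the key.*

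Indeed, remove $G+2$ positions on the left and $2G_{j+1}+1$ on the right. At least $6p_{j-1}$ positions remain, and they meet no stamp of level $j$ or higher. They therefore contain a whole level-$(j-1)$ block with its stamp intact.

Call a word *local* if it is a factor of $v^\infty$ of length less than $2D$. Every nonlocal word is longer than $n$.

**Lemma 1.** *Fix the blocks as above, and fix $(\lambda_i,a_i)$ for $i<j$. Fix a deterministic strategy whose queries after the $k$-th, if any, have length at least $2D$. Start it at $t_0=\min R-1$. Assume one of the following:*

- *(S1) $t_0\in[c,\,c+\Lambda D/2]$, where $c$ is the first position of a level-$j$ core;*
- *(S2) the first query is nonlocal;*
- *(S3) $j>s$ and the first query is longer than $n_{j-1}$.*

*There is an event of probability at most $13/G$, determined by $(\lambda,a,y_{j-1})$, outside which the following holds for every completion. Each hit in $R$ is an occurrence lying entirely inside a body, and the first query not hit in $R$, if any, is longer than $n$.*

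*Proof.* Steps 1–5 treat (S1) and (S2), with exceptional probability $6/G$. Step 6 treats (S3).

**Step 1: Where a word can occur.** Let $|w|>n$. Let $x(w)$ be the index of the last nonzero symbol among the first $r$ symbols of $w$, or $0$ if there is none. Let $f(w)$ be the length of the longest prefix of $w$ that is a factor of $v^\infty$.

Write $[c,e]$, with $e=c+\lambda$, for a level-$j$ core. An occurrence of $w$ starting at $t\in R$ has one of four types.

- *Outer:* $[t,t+r)$ avoids the cores.
- *Left:* $c-r<t\le c$. Since $z_{c-1}=1$ and $z_c^{c+n}=0^{n+1}$, necessarily $t=c-x(w)$.
- *Middle:* $c<t\le e-n+1$. Either the occurrence lies inside $C$, or it covers $b$. In the second case $t=e+1-f(w)$, because $n$ symbols determine their continuation in $v^\infty$.
- *Tail:* $e-n+1<t\le e$.

**Step 2: Words that fit a model of the stamp.** For a word $F$, the *model $F$* carries $F$ starting at $c-G$, for each level-$j$ core. Elsewhere it carries blanks that match nothing.

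Call $w$ *early-admissible* if it is a nonlocal factor of $1^G0v^\infty$. Call it *late-admissible* if it is a factor of $1^G0Cb1^G$ of length at least $2D$.

*Claim.* Suppose that $C$ does not end in $n/2$ zeros. The occurrences in $z$ of an admissible word that start in $R$ all lie inside bodies. Either there are none, or they are exactly its occurrences starting in $R$ in the corresponding model. That model is $1^G0C$ for early-admissible words and $1^G0Cb1^G$ for late-admissible words.

*Case (i): as a factor, $w$ begins at or before the first symbol of the core.* Then $w$ starts with $x=x(w)\le G$ ones, followed by $\min(|w|-x,n+1)$ zeros. In particular, its symbols $G+1,\dots,n+1$ are zero. It is not a factor of $v^\infty$, since it would then have length at most $G+n$ and be local. We exclude three types.

- An outer occurrence would, by (P), put a $1$ at an index in $(G,r]$.
- A tail occurrence gives zeros on $[t+G,t+n]$, where $t+n\ge e+2$. Since $z_{e+2}=1$, this run begins after $e+2$. It then avoids the cores and contradicts (P).
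- A middle occurrence must cover $b$, with $n\le f(w)\le x+n$. Then $C$ ends in at least $n-G\ge n/2$ zeros.

Only the position $c-x$ remains. It is also the only possible position in the model: an occurrence starting after $c$ would make $w$, or at least its first $2D-G-1$ symbols, a factor of $v^\infty$.

An occurrence at $c-x$ in $z$ requires $x\le a$. An early-admissible word there cannot cover $b$. A late-admissible word has only ones after $b$, and hence at most $a$ of them. So the occurrence lies inside the body. The stamps are identical, so it is present in all of them or in none.

*Case (ii): otherwise.* Now $|w|\ge2D$, and the first $D+3n$ symbols of $w$ form a factor of $v^\infty$. Consider an outer, left or tail occurrence, and let $c^+$ be the first core start at or after $t$.

If $c^+<t+D+2n$, this prefix contains $0^{n+1}$, which is impossible. Otherwise $[t+n,t+D+2n)$ avoids the cores. It carries $D+n$ consecutive symbols of $v^\infty$, so it contains $0^n$, contradicting (P).

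Thus all occurrences are middle ones. The same holds in the model, since an occurrence starting at or before $c$ would have $0^{n+1}$ in this prefix, and $w$ is too long to start in a tail.

If $w$ is a factor of $v^\infty$, it occurs exactly where it fits inside $C$, both in $z$ and in the model. If not, it consists of $f(w)$ periodic symbols, then $b$, then at most $G$ ones. It has one possible position in each stamp, and it occurs there in $z$ exactly when the number of these ones is at most $a$. This proves the claim.

**Step 3: The model run.** Write $\lambda=KD+\varphi$. Then $K$ and $\varphi$ are independent and uniform on $[\Lambda,2\Lambda)$ and $[0,D)$.

For $K'\in[\Lambda-3,2\Lambda]$, run the first $k$ queries on the model $1^G0v^{K'}$, stopping when a query has no answer. Given a query and a current position, the answer is nonincreasing in $K'$ and takes at most three values:

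- the first matching position ahead in the current block;
- the first matching position in the next block;
- $\infty$.

Hence the values of $K'$ split into at most $3^k$ intervals, on each of which the run is constant. Call $K$ *stable* if $K-3,\dots,K+1$ give the same run. Then
$$\Pr(K\text{ is not stable})\le4\cdot3^k/\Lambda=1/G. \tag{3}$$

Define the *model run* by answering the first $k$ queries, called *early*, from the model $1^G0v^K$. The remaining queries, called *late*, are answered from the model $1^G0Cb1^G$.

Let $w^*$ be the first query without an answer, if there is one. Call it a *guess* if it is nonlocal and is not admissible for its phase. An early guess is determined by $K$, and a late guess by $\lambda$. Neither depends on $a$ or $y_{j-1}$.

**Step 4: The guess fails.** We show that, outside small events, a guess has no occurrence starting in $R$.

First, exclude the event that its first $2n$ symbols contain the key. A level-$(j-1)$ core contains $0^{n_{j-1}+1}$ only at its start. Two of its occurrences are therefore more than $\lambda_{j-1}-n_{j-1}\ge\ell_{j-1}/6$ apart. Since $2n=140G_{j-1}\ell_{j-1}$, the prefix contains at most $1+840G_{j-1}$ such occurrences. Each is compatible with at most one value of $y_{j-1}$. The event thus has probability at most
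$$(1+840G_{j-1})2^{-G_{j-1}}\le1/G. \tag{4}$$
By (P), this rules out outer occurrences. It also rules out tail occurrences with at most $n/2$ symbols in the core, and all tail occurrences of a late guess. A guess cannot occur inside $C$.

*Suppose that the guess is early.* A remaining tail or middle occurrence has $h$ symbols in the core, where $n/2<h<n$ or $h=f(w^*)$. The last $n/2$ symbols of $C$ must then equal one of at most $n/2$ words determined by $w^*$. Given $K$, these symbols are uniformly distributed, because $\varphi$ is uniform.

A left occurrence with $x(w^*)>a$ requires $a$ to be the length of the run of ones ending at index $x(w^*)$. This allows one value of $a$.

A left occurrence with $x(w^*)\le a$ has $w^*=1^{x(w^*)}w'$, where $w'$ is not a prefix of $0v^\infty$. The first disagreement must fall on $b$. This allows one value of $\varphi$.

*Suppose that the guess is late.* A left or middle occurrence cannot lie inside the body, since $w^*$ is not admissible. It therefore covers a whole guard and the zero beyond it. Given $\lambda$, the position of each type relative to the core is fixed. The possibilities are the left type with either guard and the middle type with the right guard. Each determines $a$, so at most three values of $a$ are allowed.

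In total, we exclude the events in (3) and (4), at most three values of $a$, and the stated conditions on $\varphi$. We also exclude the event that $C$ ends in $n/2$ zeros. The conditions on $\varphi$, including this one, have probability at most
$$(n/2+1)2^{-n/2}+1/D\le1/G .$$
The total is at most $6/G$.

**Step 5: The true run follows the model run.** Work outside these events. We show by induction that each query either receives its model answer, at an occurrence inside a body, or is nonlocal and has no further occurrence starting in $R$.

*A local query* is early. By stability and the induction hypothesis, or by (S1) for the first query, the current position lies in $[c-a,\,c+(K-3)D]$ for some core. The query occurs in $C$ after this position and ends by $c+KD$. From the current position to $c+KD$, the model agrees with $z$. So the answers agree.

*An early-admissible query* has either no occurrence or those of the model $1^G0C$, by Step 2. The answer in that model lies between the answers for $K+1$ and $K$. These are equal by stability.

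*A late-admissible query* is covered directly by Step 2.

*Any other query* has no model answer and is the guess. It has no occurrence starting in $R$, by Step 4.

This proves the lemma under (S1) and (S2). The argument also applies to a fixed start $t_0\in[c-G,c)$. The exceptional event is defined in the same way, and outside it the conclusion holds whenever $t_0\ge c-a$.

**Step 6: Entry from the previous level.** Assume (S3), so that $t_0=c_j-r_{j-1}$. If the first query $w$ is nonlocal, (S2) applies.

Otherwise $w$ first occurs in $C$ at a position $t'\le c_j+D$ determined by $w$. Let $x'$ be the index of the last nonzero symbol among its first $r_{j-1}$ symbols, or $0$ if there is none. As in Step 1, the only possible earlier position after $t_0$ is $c_j-x'$.

An occurrence there with $x'>a$ determines $a$, and we exclude this value. The first hit is then inside the body, at one of the two fixed positions $t'$ and $c_j-x'$. Apply Steps 1–5 to the continuation from $t'$ and, if $x'\le G$, to the continuation from $c_j-x'$. The exceptional probability is at most $(1+6+6)/G$. ∎

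## Appendix C: Proofs of Theorems 2 and 3

Condition on Bob's randomness and on blocks satisfying $\mathcal G_s$. Suppose that, for every $j\ge s$, all queries after the $k_j$-th have length at least $2D_j$. Suppose also that (S1) or (S2) holds at level $s$.

Define the *reference transcript* by accepting an occurrence starting in $R_j$ only if it lies inside a level-$j$ body. This transcript does not depend on the completion. Its history before $R_j$, including the pending query, depends only on the blocks and on $(\lambda_i,a_i)_{i<j}$. It is therefore independent of $(\lambda_j,a_j,y_{j-1})$.

Apply Lemma 1 at level $s$. At each level $j>s$, apply it to Bob's continuation from the reference history, provided the pending query is longer than $n_{j-1}$. The exceptional events have total probability at most
$$\sum_{j\ge s}13/G_j\le14/G_s .$$

Suppose that none of them occurs. By induction on $j$, every true hit in $R_j$ lies inside a body and so equals the reference hit. The query left pending is longer than $n_j$, which gives (S3) at the next level. The ranges cover all positive times. Hence
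$$\Pr(\text{Bob is blind}\mid\text{blocks})\ge1-14/G_s. \tag{5}$$

Condition (S1) at level $s$ depends only on the blocks. By stationarity, it has probability at least
$$\frac{\Lambda_sD_s/2}{3p_s}=\frac1{18G_s}.$$
Combining this with (2) and (5), and using $G_s\ge10^4$, we obtain for any first query
$$\Pr(\text{Bob is blind})\ge\Big(\frac1{18}-\frac2{99}\Big)\frac1{G_s}\Big(1-\frac{14}{G_s}\Big)\ge\frac1{30G_s}. \tag{6}$$

*Proof of Theorem 2.* Section IV-B shows that the mask is a B-process of density at most $\epsilon$. On $\mathcal G_s$ it contains an intact level-$s$ core, and hence every word of length $n_s$. So every word has positive probability.

A strategy with $|\mathbf Q_i|\ge g(i)$ satisfies the length condition above with $s=1$. Part (a) follows from (6), with $\gamma=1/(30G_1)$.

For (b), take $m_0=2D_1$, which does not depend on $g$. The first query is then nonlocal, so (S2) holds. By (2) and (5), Bob fails to be blind with probability at most $15/G_1\le\epsilon$. ∎

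*Proof of Theorem 3.* In Table I, choose each $k_j$, $j\ge1$, large enough that also $\delta_k\le1/(30G_{j+1})$ for all $k>k_j$.

Given $k>k_1$, take $s\ge2$ with $k_{s-1}<k\le k_s$. A strategy that stops after $k$ queries satisfies the length condition at all levels $j\ge s$, whatever its query lengths. By (6) and the coupling through the mask,
$$E_k(P_1^{\mathbf M},P_2^{\mathbf M})\ge\frac1{30G_s}\ge\delta_k .\qquad ∎$$
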